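# Margin-Independent Online Multiclass Learning with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online classification into $k$ classes when the learner is told only whether its guess was right, and the queries may lie arbitrarily close to the class boundaries. Following Guruganesh, Liu, Schneider and Wang, we charge each guess according to how far it is from being correct. We show that one bit per round suffices for a total loss that does not grow with the number of rounds $T$: nearest neighbor partitions of $\mathbb R^d$, under any norm, can be learned with total loss $O(k^2d)$. For linear classifiers we determine the minimax loss. It is $\Theta\big(k^2\sqrt{d\min\{d,\log T\}}\big)$ for every $k\ge3$, once $d\gtrsim\log k$ and $T\ge\mathrm{poly}(k,d)$. Hiding the label therefore costs a factor $\Omega(k\sqrt d)$ in the long run, whereas for mistake bounds the cost depends only on $k$. The same algorithm learns general convex regions with the optimal exponent of $T$. Our upper bounds are information-theoretic.

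## 1 Introduction

In many uses of online classification, nobody supplies the correct label. A system sends a query to one of $k$ destinations and finds out only whether it was accepted there. This is multiclass learning with *bandit feedback* [AuL99, KST08].

For linear classifiers, the classical finite mistake bounds in this model rely on a *margin*. Some such assumption is needed if we count mistakes, since an adversary who may approach a boundary can force an error in half of all rounds. Guruganesh, Liu, Schneider and Wang [GLSW21] proposed to drop the margin and change the loss, so that a nearly correct label is nearly free. They showed that the total loss can then be bounded independently of $T$. Their algorithm depends on seeing the true label, which tells it which boundary to move.

In this paper we ask whether margin-independent learning is possible without the label. The difficulty is that the answer "wrong" is ambiguous. The guess may have lost a near-tie and cost almost nothing, or it may have been far off. The adversary can produce mistakes of the first kind forever. The learner sees neither the label nor its loss, so it must explore to tell the two kinds apart, and exploration is charged too.

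We show that bounded total loss is nevertheless possible, and we find the optimal rate.

### 1.1 Our Results

#### 1.1.1 Learning Nearest Neighbor Partitions

Each label $i$ has a hidden center $x_i$ in a unit ball of $\mathbb R^d$. The true label of a query $q$ minimizes a similarity function $\delta(q,x_i)$, and guessing $i$ costs $\delta(q,x_i)-\min_j\delta(q,x_j)$.

**Theorem 1.1** (Restatement of Theorem 3.3). *Let $\delta(q,x)=\|q-x\|$ for any norm, or let $\delta(q,x)=-\langle q,x\rangle$ with queries in the dual unit ball. There is a randomized algorithm with bandit feedback whose expected total loss is $O(k^2d)$ for every $T$.*

For comparison, [GLSW21] obtain $O(k^2d\log d)$ for inner products when every label is revealed. Our bound also tolerates arbitrary labels. If the labels themselves have total loss at most a known $L$, the learner's loss is at most $L+O\big(\sqrt{k^2dL\log(2+L)}+k^2d\big)$.

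The algorithm lets a population of hypotheses bet that the learner's guess is wrong. It randomizes so that these bets are fair in aggregate, whichever label is true. Hypotheses near the truth win money whenever the learner makes an expensive guess, so there can be few such guesses.

#### 1.1.2 Learning Linear Classifiers

Take $\delta(q,x)=-\langle q,x\rangle$, with centers and queries in the Euclidean unit ball. Our main result gives the optimal dependence on all three parameters.

**Theorem 1.2** (Restatement of Theorems 4.1 and 4.3). *Let $k\ge3$, $d\ge53\log_2(2k)$ and $T\ge\max\{d^2,(2k)^{10}\}$. The minimax expected total loss with bandit feedback is*
$$\Theta\Big(k^2\sqrt{d\cdot\min\{d,\log T\}}\Big).$$

With revealed labels, recent work on inverse optimization gives loss $O(k\sqrt d)$ for all $T$ [Sak26, GGL+26]. So the price of bandit feedback grows to $\Omega(k\sqrt d)$, and it is unbounded already for three labels. Mistake bounds behave differently. There the price is $O(k\log k)$ for every hypothesis class [AuL99], and $O(k)$ for randomized learners [FHMM24].

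The limiting value $\Theta(k^2d)$ is also optimal for Euclidean nearest neighbors, and for linear classifiers under *every* pair of dual norms (Corollary 4.4). Randomization is necessary: deterministic learners incur loss $\Omega(T)$ (Proposition 4.5).

#### 1.1.3 Learning General Convex Regions

Now let the classes be arbitrary disjoint convex sets, and charge the distance from the query to the guessed set. For two regions, [GLSW21] prove a lower bound of $\Omega(T^{(d-4)/(d-2)})$. We show that their exponent is the right one, even with bandit feedback.

**Theorem 1.3** (Restatement of Theorems 5.2 and 5.3). *With bandit feedback, disjoint convex regions can be learned with expected total loss $O_{k,d}(T^{(d-4)/(d-2)})$ for $d\ge5$, $O_k(\log T)$ for $d=4$, and $O_k(1)$ for $d\le3$. If the regions partition the ball, the loss is $\mathrm{poly}(k,d)$ in every dimension.*

Our algorithms integrate over a high-dimensional space of hypotheses, and we do not give polynomial-time implementations. For the distance loss this is unavoidable under a standard lattice assumption, even with three centers and revealed labels (Theorem 5.4).

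### 1.2 Mistake Bounds

When every query has margin $\gamma$, an inefficient algorithm of [KST08] makes $O(k^2d\log(d/\gamma))$ mistakes with bandit feedback. We obtain a bound of this form with no condition on the queries, for all $\gamma$ at once.

**Theorem 1.4** (Restatement of Corollary 3.4). *With probability at least $1-\xi$, for every $\gamma\in(0,1]$, the algorithm of Theorem 1.1 makes $O(k^2d\log(2/\gamma)+k\log(1/\xi))$ guesses whose loss exceeds $\gamma$.*

This is a *robust mistake bound* in the sense of [GLSW21], whose bound with revealed labels is $O(k^2d\log d/\gamma)$.

**Related work.** With revealed labels, the inner-product problem is a special case of contextual recommendation [GGK+21], also called online inverse linear optimization. In dimension $D$, regret $O(D)$ was obtained in [Dew26, CGG+26], and the optimal $O(\sqrt D)$ in [Sak26, GGL+26]. Taking $D=kd$, hidden vector $(x_1,\dots,x_k)/\sqrt k$ and actions $e_i\otimes q$ gives the bound $O(k\sqrt d)$ quoted above.

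The work closest to our upper bounds concerns learning from correct demonstrations. Joshi et al. [JLB+25] increase the weight of hypotheses that reject the learner's answer. Dewasurendra [Dew26] pools tolerant tests at all scales and obtains horizon-free entropy bounds. We borrow both ideas. When labels are revealed, the theorem of [Dew26] already yields bounded loss for every norm and a logarithmic robust mistake bound. Both works observe the demonstrated answer. Our contribution on this side is a sampling and betting rule that works without it. The rule is related to inverse gap weighting [AbL99, FK21], and its stakes resemble implicit exploration [KNVM14].

Bandit mistake bounds for linear classifiers with a margin are studied in [KST08, DH13, BPS+19]. Daniely and Helbertal [DH13] prove a lower bound of order $k^2d$, but it counts mistakes on queries of small margin, which are cheap under our loss. In work on bandit learning with several correct answers, such as [HMP+26], the feedback says whether the guess is acceptable and so reveals the loss. Here it does not. We are not aware of an earlier horizon-independent bound for the loss of [GLSW21] under bandit feedback.

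## 2 Model

**Notation.** We write $B_d$ for the Euclidean unit ball, $\operatorname{dist}$ for Euclidean distance, and $\ln_+u=\max\{\ln u,0\}$.

### 2.1 Online Multiclass Learning with Bandit Feedback

There is a query space $\mathcal X$ with hidden regions $R_1,\dots,R_k$, where $k\ge2$. A hidden loss $\ell:\mathcal X\times[k]\to[0,2]$ satisfies $\ell(q,i)=0$ for $q\in R_i$. Each round $t$ proceeds as follows.

1. The adversary, knowing the past, chooses a query $q_t$ and a label $y_t$.
2. The learner sees $q_t$ and draws a guess $I_t$ using fresh randomness.
3. The learner is told whether $I_t=y_t$, and nothing else.

The total loss is $L_T=\sum_{t\le T}\ell(q_t,I_t)$. Unless we say otherwise, the labels are *correct*, meaning that $q_t\in R_{y_t}$. For arbitrary labels we write $L_T^*=\sum_{t\le T}\ell(q_t,y_t)$.

In a *nearest neighbor partition*, the hidden centers $x=(x_1,\dots,x_k)$ lie in the unit ball $K$ of a norm on $\mathbb R^d$. The loss and regions are
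$$\ell_x(q,i)=\delta(q,x_i)-\min_j\delta(q,x_j),\qquad R_i=\{q:\ell_x(q,i)=0\}.$$
We assume only that each $\delta(q,\cdot)$ is 1-Lipschitz in this norm. This holds for both similarities in Theorem 1.1. It implies $\ell_x\le2$ and
$$|\ell_x(q,i)-\ell_{x'}(q,i)|\le2\max_j\|x_j-x_j'\|.\tag{1}$$

For *convex regions*, the $R_i$ are nonempty convex subsets of $B_d$, and we use the *distance loss* $\ell(q,i)=\operatorname{dist}(q,R_i)$.

### 2.2 Tools from Convex Geometry

Theorems 1.1, 1.2 and 1.4 need only elementary probability. The other results use three classical theorems.

- **John** [Joh48]. Every convex body in $\mathbb R^r$ has an invertible affine image $D$ with $B_r\subseteq D\subseteq rB_r$.
- **Bronshtein** [Bro76]. For $r\ge2$ and $\epsilon\in(0,1]$, the nonempty closed convex subsets of $B_r$ have an $\epsilon$-net in Hausdorff distance of size $\exp(O_r(\epsilon^{-(r-1)/2}))$.
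- **Milman** [Mil85]. There is an absolute constant $C_0$ such that, for every unit ball $K\subset\mathbb R^d$, some subspace $E$ and linear map $Q:E\to\mathbb R^{d'}$ with $d'\ge d/2$ satisfy $C_0^{-1}B_{d'}\subseteq Q(K\cap E)\subseteq B_{d'}$.

## 3 Learning Nearest Neighbor Partitions

### 3.1 Betting Against the Learner

A *test* is a function $f:\mathcal X\times[k]\to\{0,1\}$. It *flags* the pairs on which it equals 1. Each test holds some wealth. When the learner plays a pair that a test flags, the test bets that the answer will be "wrong". A test that never flags a true label never loses, so its wealth grows exponentially in the number of flagged guesses. The learner's task is to keep the total wealth from growing.

In the simplest version, a test stakes all its wealth and gains a $1/(k-1)$ fraction if it wins. Let $b_i$ be the wealth that flags label $i$, and guess $i$ with probability $p_i\propto1/b_i$. Then the expected stake $p_ib_i$ is the same for every label. One label is right and $k-1$ are wrong, so the expected change in total wealth is zero, whichever label is right.

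The following version uses partial stakes, so that it also tolerates incorrect labels.

> **Algorithm 1.** The input is a probability distribution $\pi$ over tests and a parameter $\alpha\in(0,1]$. Set $\kappa=\alpha/k$, $\eta=\kappa/(1+\alpha-\kappa)$ and $w_0(f)=1$ for all $f$. In round $t$:
>
> 1. Compute $b_i=\int w_{t-1}(f)\,f(q_t,i)\,d\pi(f)$ for each label $i$.
> 2. If some $b_i$ is zero, let $p$ be the point mass on one such label and set $\beta=0$. Otherwise set $p_i=\kappa\beta/(b_i-\beta)$, choosing $\beta\in(0,\min_ib_i)$ so that $\sum_ip_i=1$.
> 3. Guess $I_t\sim p$.
> 4. For each test that flags $(q_t,I_t)$, multiply its wealth by $1+\eta$ if the guess was wrong, and by $(1+\eta)\,p_{I_t}/(p_{I_t}+\kappa)$ if it was right. Leave the other tests unchanged.

The number $\beta$ exists because the sum increases continuously from $0$ to $\infty$ on the given interval. In both cases of Step 2 we have, for all $i$,
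$$p_ib_i=\beta(p_i+\kappa),\qquad\text{and also}\qquad\frac{\eta}{1+\eta}=\frac{\kappa}{1+\alpha}.\tag{2}$$

**Lemma 3.1.** *Against any adversary, with arbitrary labels, the total wealth $W_t=\int w_t\,d\pi$ is a positive martingale with $W_0=1$.*

*Proof.* Step 4 gives
$$W_t-W_{t-1}=\eta b_{I_t}-(1+\eta)\frac{\kappa\,b_{I_t}}{p_{I_t}+\kappa}\mathbf 1[I_t=y_t].$$
Condition on the past and on $(q_t,y_t)$. By (2), the expectation of this difference is
$$\eta\sum_ip_ib_i-(1+\eta)\kappa\frac{p_{y_t}b_{y_t}}{p_{y_t}+\kappa}=\eta\beta(1+\alpha)-(1+\eta)\kappa\beta=0.\qquad\square$$

All of our upper bounds follow from the next lemma. In applications, $F$ marks the guesses we want to count, and $G$ marks the pairs that a test is allowed to flag.

**Lemma 3.2.** *Fix $F,G:\mathcal X\times[k]\to\{0,1\}$ and $H\ge0$. Suppose that for every sequence $q_1,\dots,q_T$,*
$$\pi\big\{f:\ F(q_t,i)\le f(q_t,i)\le G(q_t,i)\text{ for all }t\le T,\ i\in[k]\big\}\ge e^{-H}.\tag{3}$$
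*Then, with arbitrary labels,*
$$\mathbb E\sum_{t\le T}F(q_t,I_t)\le(1+\alpha)\Big(\mathbb E\sum_{t\le T}G(q_t,y_t)+\frac{kH}{\alpha}\Big).$$
*If $\alpha=1$ and $G(q_t,y_t)=0$ in every round, then also $\sum_{t\le T}F(q_t,I_t)\le2k(H+\ln W_T)$.*

*Proof.* Let $p_t$ be the distribution used in round $t$. By (2), $\ln(1+\eta)\ge\eta/(1+\eta)=\kappa/(1+\alpha)$. Consider the set in (3) for the queries that actually occurred. Every test in it satisfies $\ln w_T(f)\ge X$, where
$$X=\frac{\kappa}{1+\alpha}\sum_{t\le T}F(q_t,I_t)-\sum_{t\le T:\,I_t=y_t}G(q_t,y_t)\ln\Big(1+\frac{\kappa}{p_{t,y_t}}\Big).$$
Hence $X\le H+\ln W_T$, which gives the second claim.

For the first claim, Lemma 3.1 and Jensen's inequality give $\mathbb E\ln W_T\le0$, so $\mathbb EX\le H$. Since $p\ln(1+\kappa/p)\le\kappa$, round $t$ contributes at most $\kappa G(q_t,y_t)$ to the second sum in conditional expectation. Rearranging finishes the proof. $\square$

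### 3.2 From Tests to Centers

We now let a test consist of candidate centers and a tolerance. It flags the labels that its centers consider worse than the best by more than that tolerance.

**Theorem 3.3.** *For every $\alpha\in(0,1]$ there is an algorithm for nearest neighbor partitions such that, for all centers, all $T$ and arbitrary labels,*
$$\mathbb EL_T\le(1+\alpha)^2\Big(\mathbb EL_T^*+\frac{2k(kd+1)}{\alpha}\ln\frac{6e}{\alpha}\Big).$$
*With correct labels, $\alpha=1$ gives $\mathbb EL_T\le23k(kd+1)$.*

*Proof.* Define $\pi$ by drawing $x_1',\dots,x_k'$ uniformly from $K$ and $u$ uniformly from $[0,4]$, all independently, and setting $f=\mathbf 1[\ell_{x'}>u]$.

Fix $\epsilon\in(0,2]$ and put $\rho=\alpha\epsilon/12$. With probability $\rho^{kd+1}$,
$$x_i'\in(1-\rho)x_i+\rho K\ \text{ for all }i,\qquad u\in[\epsilon+4\rho,\ \epsilon+8\rho].$$
On this event $\|x_i'-x_i\|\le2\rho$, so $|\ell_{x'}-\ell_x|\le4\rho$ by (1). The test therefore lies between
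$$F=\mathbf 1[\ell_x>(1+\alpha)\epsilon]\qquad\text{and}\qquad G=\mathbf 1[\ell_x>\epsilon].$$
Thus (3) holds with $H=(kd+1)\ln\frac{12}{\alpha\epsilon}$.

Apply Lemma 3.2 and integrate over $\epsilon\in(0,2]$. The integrals of $F$, $G$ and $H$ are $\ell_x/(1+\alpha)$, $\ell_x$ and $2(kd+1)\ln(6e/\alpha)$, respectively. $\square$

If $L_T^*\le L$, the choice $\alpha=\min\{1,\sqrt{k^2d\ln(2+L)/L}\}$ gives the bound stated after Theorem 1.1.

**Corollary 3.4.** *Take $\alpha=1$ and correct labels. With probability at least $1-\xi$, simultaneously for all $\gamma\in(0,2]$, the total number of rounds with loss greater than $\gamma$ is at most*
$$2k\Big((kd+1)\ln\frac{24}{\gamma}+\ln\frac1\xi\Big).$$

*Proof.* By Ville's maximal inequality, $\sup_tW_t\le1/\xi$ with probability at least $1-\xi$. On this event, use the second claim of Lemma 3.2 with $\epsilon=\gamma/2$ in the preceding proof. $\square$

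The argument extends to any class of losses with a finite entropy integral. Thus the entropy bound of [Dew26] survives, at the cost of a factor $O(k)$, when the demonstration is hidden.

**Proposition 3.5.** *Suppose $\ell$ belongs to a known class with covering numbers $\mathcal N(\epsilon)$ in the uniform norm. Then some algorithm has $\mathbb EL_T=O\big(k+k\int_0^1\ln\mathcal N(\epsilon)\,d\epsilon\big)$ for all $T$.*

*Proof.* Let $\mathcal D=\{1,\frac12,\frac14,\dots\}$. Draw $\epsilon\in\mathcal D$ with probability $\epsilon/2$, draw $\ell'$ uniformly from an $\epsilon/2$-cover, and let $f=\mathbf 1[\ell'>\epsilon/2]$. Then (3) holds with $F=\mathbf 1[\ell>\epsilon]$, $G=\mathbf 1[\ell>0]$ and $H=\ln\mathcal N(\epsilon/2)+\ln(2/\epsilon)$. Apply Lemma 3.2 with $\alpha=1$, and sum using
$$\ell\le\sum_{\epsilon\in\mathcal D}\epsilon\,\mathbf 1[\ell>\epsilon]\qquad(0\le\ell\le2).\tag{4}$$
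Since $\mathcal N$ is nonincreasing, the sum is bounded by the stated integral expression. $\square$

## 4 Learning Linear Classifiers: The Optimal Rate

In this section $\delta(q,x)=-\langle q,x\rangle$, and centers and queries lie in $B_d$.

### 4.1 Upper Bound

Condition (3) only asks a test to be accurate on $T$ queries. When $\log T<d$, a Gaussian prior takes advantage of this, through a standard small-ball estimate.

**Theorem 4.1.** *For every $T\ge2$ there is an algorithm with $\mathbb EL_T=O\big(k^2\sqrt{d\min\{d,\log T\}}\big)$.*

*Proof.* By Theorem 3.3 it suffices to prove the bound $O(k^2\sqrt{d\log T})$. Put $\Lambda=\sqrt{2\ln(4T)}$ and $u_0=2\Lambda/\sqrt d$. Draw $u$ uniformly from $[0,1]$. Then draw $x_1',\dots,x_k'$ independently from
$$\mu=N(0,\sigma^2I_d),\qquad\sigma=\frac{\max\{u,u_0\}}{2\Lambda}.$$
Run Algorithm 1 with $\alpha=1$ and the tests $f=\mathbf 1[\ell_{x'}>u]$.

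Fix any $T$ queries, and let $C_r=\{z:|\langle z,q_t\rangle|\le r\text{ for all }t\}$. We use three facts.

- A union bound gives $\mu(C_{\sigma\Lambda})\ge1-2Te^{-\Lambda^2/2}=1/2$.
- We have $C_{u/2}=\lambda C_{\sigma\Lambda}$ with $\lambda=\min\{1,u/u_0\}$. The Gaussian density decreases along rays, so $\mu(C_{u/2})\ge\lambda^d/2$.
- For a symmetric set $C$ and $v\in B_d$,
$$\mu(v+C)=e^{-\|v\|^2/(2\sigma^2)}\int_C\cosh\frac{\langle v,z\rangle}{\sigma^2}\,d\mu(z)\ge e^{-1/(2\sigma^2)}\mu(C).$$

Together these give $\mu(x_i+C_{u/2})\ge e^{-\psi(u)}$, where $\psi$ is the nonincreasing function
$$\psi(u)=\ln2+\frac d2\min\Big\{1,\frac{u_0^2}{u^2}\Big\}+d\ln_+\frac{u_0}{u}.$$

Fix $\epsilon\in(0,2]$. Suppose that $u\in[\epsilon/4,\epsilon/2]$ and that $x_i'\in x_i+C_{u/2}$ for all $i$. Then $|\ell_{x'}-\ell_x|\le u$ on the $T$ queries, so on these queries $f$ lies between $\mathbf 1[\ell_x>\epsilon]$ and $\mathbf 1[\ell_x>0]$. Hence (3) holds with $H=\ln(4/\epsilon)+k\psi(\epsilon/4)$.

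The last two terms of $\psi$ each have integral $du_0$ over $(0,\infty)$. Integrating Lemma 3.2 over $\epsilon$ gives
$$\mathbb EL_T\le2k\int_0^2\Big(\ln\frac4\epsilon+k\,\psi\big(\tfrac\epsilon4\big)\Big)d\epsilon=O(k^2+k^2du_0)=O\big(k^2\sqrt{d\log T}\big).\qquad\square$$

### 4.2 Lower Bound

In our construction, half of the labels are *decoys* that are always nearly tied. Guessing a decoy is usually almost free, yet it is right with probability only $O(1/k)$. A run of $ks$ consecutive failures therefore occurs by chance with probability $2^{-O(s)}$.

In one episode out of exponentially many, another label beats all the decoys by a wide gap. A learner that reacts quickly to a run of failures pays for many false alarms. A learner that waits pays throughout the real one.

We first need an inexhaustible supply of near-ties. The next lemma is an $n$-way form of binary search.

**Lemma 4.2.** *Let $n\ge2$, and let $g_1,\dots,g_n$ be equally spaced unit vectors in $\mathbb R^2$. Given $Y_1,\dots,Y_E\in[n]$, define*
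$$z_e=-\sum_{1\le e'<e}(2n)^{-e'}g_{Y_{e'}},\qquad z_*=z_{E+1}.$$
*All these points have norm at most $1/3$. For each $e\le E$, the unique maximizer of $\langle g_a,z_e-z_*\rangle$ is $a=Y_e$.*

*Proof.* The norms are at most $\sum_{e\ge1}(2n)^{-e}=1/(2n-1)\le1/3$. Likewise, the point $(2n)^e(z_e-z_*)$ is within $1/(2n-1)$ of $g_{Y_e}$. Half the distance between neighboring $g_a$ is $\sin(\pi/n)\ge2/n$, which is larger. So $g_{Y_e}$ is the unique nearest of the unit vectors $g_a$, and it has the largest inner product. $\square$

Note that $z_e$ depends only on $Y_1,\dots,Y_{e-1}$.

**Theorem 4.3.** *Let $k\ge3$, $d\ge53\log_2(2k)$ and $T\ge\max\{d^2,(2k)^{10}\}$. For every algorithm there are centers and a fixed query sequence on which*
$$\mathbb EL_T=\Omega\big(k^2\sqrt{d\min\{d,\log T\}}\big).$$
*The centers are unit vectors, and every query has a unique correct label.*

*Proof.* We construct a random instance that does not depend on the learner. It then suffices to bound the expected loss of each deterministic learner.

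**Parameters.** Call the first $n=\lceil k/2\rceil$ labels *decoys* and the other $h=\lfloor k/2\rfloor$ labels *hidden*. Set
$$s=\Big\lfloor\min\Big\{\frac d{53},\frac{\log_2T}{10}\Big\}\Big\rfloor,\quad m=s\Big\lfloor\frac n2\Big\rfloor,\quad N=2^{s+1}m,\quad M=\Big\lfloor\frac d{53s}\Big\rfloor,\quad\tau=\frac1{\sqrt M}.$$
The hypotheses give $k\le2^s$, and so $hN\le k\cdot2^s\cdot sk\le2^{4s}$.

Fix unit vectors $c_{i,v}\in\mathbb R^{48s}$, one for each hidden label $i$ and each $v\in[N]$, whose pairwise inner products are at most $1/2$. Such vectors exist. For normalized random sign vectors, a pair fails with probability at most $e^{-6s}$ by Hoeffding's inequality, and there are fewer than $2^{8s}<e^{6s}$ pairs.

Divide the coordinates into $M$ *code blocks* of dimension $48s$, $s$ *tie blocks* of dimension 3, an *offset* coordinate and a *padding* coordinate. This uses $48sM+3s+2\le53sM\le d$ coordinates. All entries not specified below are zero.

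**Randomness.** There is one *stage* for each pair $(i,b)$ of a hidden label and a code block. Each stage has $N$ *episodes*. Number all episodes $e=1,\dots,hMN$ in order.

For each stage, draw $J_{i,b}$ uniformly from $[N]$. For each episode $e$ and tie block $j$, draw $Y_e^j$ uniformly from $[n]$. All draws are independent. Applying Lemma 4.2 to the sequence $(Y_e^j)_e$ gives points $z_e^j$ and $z_*^j$.

**Centers.** The center of a hidden label $i$ has $\tau c_{i,J_{i,b}}$ in code block $b$, for each $b$. It is a unit vector.

The center of a decoy $a$ has offset $3\tau/4$, and in each tie block $j$ it has
$$\frac{\tau}{8\sqrt s}\big(g_a,\ -\langle g_a,z_*^j\rangle\big).$$
These entries have total squared norm at most $9/16+1/32<1$. We use the padding coordinate to make the norm exactly 1.

**Queries.** Suppose that $e$ is the $v$-th episode of stage $(i,b)$. For $j=1,\dots,s$ in turn, present the query $\bar q/2$ exactly $\lfloor n/2\rfloor$ times, where $\bar q$ has

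- the vector $c_{i,v}$ in code block $b$,
- the vector $(z_e^j,1)$ in tie block $j$, and
- offset 1.

These queries lie in $B_d$, and each episode has $m$ rounds. The total number of rounds is
$$hN\cdot Ms\cdot\lfloor n/2\rfloor\le2^{5s}d\le d\sqrt T\le T.$$
We repeat the last query in any remaining rounds.

**Correct labels.** The inner product of $\bar q$ with the center of decoy $a$ is
$$\frac{3\tau}4+\frac{\tau}{8\sqrt s}\langle g_a,z_e^j-z_*^j\rangle\in\Big[\frac{5\tau}8,\frac{7\tau}8\Big].$$
Call the episode *special* if $v=J_{i,b}$. In a special episode, the center of $i$ has inner product $\tau$ with $\bar q$. In every other case, a hidden center has inner product at most $\tau/2$. Therefore:

- In a special episode the correct label is $i$, and any other guess costs at least $\tau/16$.
- In any other episode the correct label is $Y_e^j$, and guessing $i$ costs at least $\tau/16$.

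Call a guess of either kind *costly*.

**Counting costly guesses.** Fix a stage $(i,b)$, and condition on the draws of all earlier stages. Write $J=J_{i,b}$, and write $\mathbf Y_v\in[n]^s$ for the tie variables of the stage's $v$-th episode.

All queries of episode $v$ are functions of $\mathbf Y_1,\dots,\mathbf Y_{v-1}$. On the event $J\ge v$, so is the learner's entire history before episode $v$. Define the *script* of episode $v$ to be the $m$ guesses that the learner would make, starting from this history, if it were told "wrong" throughout the episode. The script is a function of $\mathbf Y_1,\dots,\mathbf Y_{v-1}$, so it is independent of $(J,\mathbf Y_v)$. Let $a_v$ be the probability that it contains the label $i$.

Suppose that $J=v$ and the script does not contain $i$. Then every scripted guess is wrong, so the learner follows the script and makes $m$ costly guesses.

Suppose instead that $J>v$ and the script contains $i$. The script tries at most $n/2$ labels on each of the $s$ queries. The correct labels of these queries are independent and uniform in $[n]$. So with probability at least $2^{-s}$ every scripted guess is wrong. The learner then follows the script and makes a costly guess.

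For $v\le N/2$ we have $\Pr[J>v]\ge1/2$. Since $m/N=2^{-s-1}$, the expected number of costly guesses in such an episode is at least
$$\frac mN(1-a_v)+2^{-s-1}a_v=\frac mN.$$
Hence each stage has at least $m/2$ costly guesses in expectation.

**Total loss.** We have $h\ge k/3$, $\lfloor n/2\rfloor\ge k/6$ and $M\ge d/(106s)$. Summing over the $hM$ stages gives
$$\mathbb EL_T\ge hM\cdot\frac m2\cdot\frac\tau{16}=\frac{h\lfloor n/2\rfloor\,s\sqrt M}{32}=\Omega\big(k^2\sqrt{ds}\big).$$
Finally, $s=\Omega(\min\{d,\log T\})$. $\square$

**Corollary 4.4.** *Let $k\ge3$ and $d\ge106\log_2(2k)$. The optimal bound on $\sup_T\mathbb EL_T$ is $\Theta(k^2d)$ in each of these settings:*

1. *Euclidean similarity $\delta(q,x)=\|q-x\|_2$, with centers and queries in $B_d$.*
2. *Inner-product similarity, with centers in the unit ball of any norm on $\mathbb R^d$ and queries in the dual unit ball.*

*Proof.* The upper bounds follow from Theorem 3.3. For the lower bounds, use Theorem 4.3 with $T$ large.

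In the first setting, unit centers give the same partition under both similarities. If $y$ is the correct label, then
$$\|q-x_i\|_2-\|q-x_y\|_2=\frac{2\langle q,x_y-x_i\rangle}{\|q-x_i\|_2+\|q-x_y\|_2}\ge\frac12\langle q,x_y-x_i\rangle.$$

In the second setting, take $E$ and $Q$ from Milman's theorem, and start from the hard instance in dimension $d'\ge d/2$. Replace each center $x_i$ by a point of $K\cap E$ that $Q$ maps to $x_i/C_0$. Replace each query $q$ by a Hahn–Banach extension of the functional $\langle q,Q\,\cdot\rangle$, chosen as a function of $q$ alone. This extension has dual norm at most 1. The labels are unchanged, and all losses are divided by $C_0$. $\square$

### 4.3 Randomization Is Necessary

**Proposition 4.5.** *For $k,d\ge3$, every deterministic algorithm has $L_T\ge T/7$ on some instance.*

*Proof.* Use Lemma 4.2 with $n=3$. Simulate the learner on the queries $q_t=\frac12(-z_t,1)$, always answering "wrong". Set $Y_t=I_t$ if $I_t\le3$, and $Y_t=1$ otherwise. Let $i^*$ be the most frequent value of $Y_t$.

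Give each of the two labels $a\in[3]\setminus\{i^*\}$ the center $\frac18(g_a,\langle g_a,z_*\rangle)$. Its inner product with $q_t$ is $-\frac1{16}\langle g_a,z_t-z_*\rangle\ge-\frac1{16}$. Give all other labels the center $(0,0,-1)$, whose inner product with $q_t$ is $-\frac12$.

If the learner guesses one of the first two labels, Lemma 4.2 shows that the other is strictly better. Any other guess costs at least $7/16$. So all our answers were truthful. At least $T/3$ rounds have $Y_t=i^*$, and thus $L_T\ge7T/48\ge T/7$. $\square$

## 5 Learning General Convex Regions: Upper Bound

We now use the distance loss. Approximating entire regions by Bronshtein's theorem would give the exponent $(d-3)/(d-1)$. We save one dimension by observing that two disjoint convex sets can be confused only near a hyperplane that separates them. The next lemma lets us treat each pair of regions separately.

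**Lemma 5.1.** *Suppose that for each $\epsilon\in\mathcal D=\{1,\frac12,\frac14,\dots\}$ the learner knows a family $\mathcal C_\epsilon$ of at most $e^{\mathcal H(\epsilon)}$ sets with the following property. For all $i\ne j$, some $C\in\mathcal C_\epsilon$ contains $R_i$ and satisfies $\operatorname{dist}(q,R_i)\le\epsilon$ for all $q\in C\cap R_j$. Then some algorithm has*
$$\mathbb EL_T\le\sum_{\epsilon\in\mathcal D}\epsilon\,\min\Big\{T,\ 2k^3\Big(\mathcal H(\epsilon)+\ln\frac{2k}\epsilon\Big)\Big\}.$$
*If $C$ can be chosen independently of $j$, then $k^3$ may be replaced by $k^2$.*

*Proof.* Draw $\epsilon$ with probability $\epsilon/2$, a uniform label $i$, and a uniform $C\in\mathcal C_\epsilon$. The corresponding test flags the pairs $(q,i)$ with $q\notin C$.

Fix $\epsilon,i,j$. Let $F$ mark the pairs $(q,i)$ with $q\in R_j$ and $\operatorname{dist}(q,R_i)>\epsilon$. Let $G$ mark the pairs $(q,i)$ with $q\notin R_i$. Then (3) holds with $H=\mathcal H(\epsilon)+\ln(2k/\epsilon)$, and $G(q_t,y_t)=0$ in every round. Apply Lemma 3.2 with $\alpha=1$, sum over $i$ and $j$, and use (4).

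If $C$ does not depend on $j$, a single $F$ handles all $j$ at once. $\square$

**Theorem 5.2.** *For $k$ disjoint convex regions, some algorithm has expected total distance loss $O_{k,d}(T^{(d-4)/(d-2)})$ if $d\ge5$, $O_k(\log T)$ if $d=4$, and $O_k(1)$ if $d\le3$.*

*Proof.* By embedding into $\mathbb R^3$ if necessary, assume $d\ge3$. We construct families for Lemma 5.1 with $\mathcal H(\epsilon)=O_d(\epsilon^{-(d-2)/2})$.

Given $i\ne j$, choose $g(q)=\langle v,q\rangle-c$ with $\|v\|_2=1$ and $|c|\le1$, such that $g\le0$ on $R_i$ and $g\ge0$ on $R_j$. From a fixed net of $(O(1)/\epsilon)^{d+1}$ functions of this form, choose $\tilde g$ with $|g-\tilde g|\le\epsilon/4$ on $B_d$. Let $Z=\{q\in B_d:|\tilde g(q)|\le\epsilon/4\}$. Let $P$ be the orthogonal projection onto the linear hyperplane parallel to this slab.

The set $D=P(R_i\cap Z)$ is convex and lies in a unit ball of dimension $d-1$. Choose $\tilde D$ within Hausdorff distance $\epsilon/4$ of $D$ from Bronshtein's net, taking $\tilde D=\emptyset$ if $D=\emptyset$. Define
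$$C=\{q\in B_d:\tilde g(q)<-\epsilon/4\}\ \cup\ \{q\in Z:\operatorname{dist}(Pq,\tilde D)\le\epsilon/4\}.$$
There are $\exp(O_d(\epsilon^{-(d-2)/2}))$ possible sets $C$.

Every $q\in R_i$ has $\tilde g(q)\le\epsilon/4$, so $R_i\subseteq C$. Every $q\in C\cap R_j$ has $\tilde g(q)\ge-\epsilon/4$, so $q\in Z$ and $\operatorname{dist}(Pq,D)\le\epsilon/2$. Since the slab has width $\epsilon/2$, it follows that $\operatorname{dist}(q,R_i)\le\epsilon$.

Lemma 5.1 now bounds the loss by $O_{k,d}\big(\sum_{\epsilon\in\mathcal D}\min\{\epsilon T,\epsilon^{(4-d)/2}\}\big)$. Splitting the sum at $\epsilon=T^{-2/(d-2)}$ gives the three bounds. $\square$

When the regions leave no gaps, their common boundaries are flat and the loss is bounded. The next theorem includes the distance loss for nearest neighbor partitions, which is raised in the last appendix of [GLSW21]. Its proof is in Appendix A.

**Theorem 5.3.** *Suppose the regions are convex and partition $B_d$, or are the cells in $B_d$ of a Euclidean or inner-product nearest neighbor partition. Then some algorithm with bandit feedback has expected total distance loss $O(k^2d(k+d)\log(2d))$.*

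No efficient algorithm can come close to this guarantee. Appendix B states the assumption and gives the proof.

**Theorem 5.4.** *Assume that learning with errors (LWE) is hard, and fix $\epsilon>0$. For inner-product partitions with $k=3$, no algorithm running in time polynomial in its input length has expected total distance loss $\mathrm{poly}(d)\,T^{1-\epsilon}$, even if all labels are revealed.*

## A Convex Partitions: Proof of Theorem 5.3

Let $R$ be the closure of a region $R_i$, and let $V$ be its affine hull, of dimension $r$. If $r=0$, then $R$ is contained in one of $(O(1)/\epsilon)^d$ fixed balls of radius $\epsilon/2$, and this ball serves as $C$ in Lemma 5.1. So assume $r\ge1$.

We claim that $R$ is the intersection of $B_d\cap V$ with at most $k-1$ halfspaces. This is immediate for nearest neighbor cells. For a convex partition, separate $R_i$ within $V$ from each nonempty $R_j\cap V$. Intersect the resulting closed halfspaces with $B_d\cap V$ to get a closed convex set containing $R_i$. Its interior in $V$ is nonempty and misses every other region, so this interior lies in $R_i$. The set therefore equals $R$.

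By John's theorem, $R=c+AD$, where $A$ is a $d\times r$ matrix and $B_r\subseteq D\subseteq dB_r$. Since $c+AB_r\subseteq B_d$, we have $\|A\|_{\rm op}\le1$ and $\|c\|_2<1$. We can write $D=\{z:\phi_l(z)\le1\text{ for }0\le l<k\}$, where $\phi_1,\dots,\phi_{k-1}$ are linear and
$$\phi_0(z)=\frac{\|c+Az\|_2^2-\|c\|_2^2}{1-\|c\|_2^2}.$$
Each $\phi_l$ has the form $z^\top Sz+\langle v,z\rangle$ with $S\succeq0$, and is at most 1 on $B_r$. Evaluating at $\pm z$ shows that $\|S\|_{\rm op}\le1$ and $\|v\|_2\le1$. Thus $c$, $A$ and the $\phi_l$ are described by $O(d(k+d))$ numbers in $[-1,1]$.

Let $\zeta=\epsilon/8$, and round these numbers to multiples of $\zeta/(2d^3)$. On $dB_r$, rounding changes each $\phi_l(z)$ and the point $c+Az$ by at most $\zeta$. Writing tildes for rounded objects, define
$$\tilde D=\{z\in dB_r:\tilde\phi_l(z)\le1+\zeta\text{ for all }l\},\qquad C=\{q:\operatorname{dist}(q,\tilde c+\tilde A\tilde D)\le\zeta\}.$$
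The $\phi_l$ are convex and vanish at 0, so $D\subseteq\tilde D\subseteq(1+2\zeta)D$.

The first inclusion gives $R\subseteq C$. By the second, each point of $C$ is within $2\zeta$ of $c+(1+2\zeta)Az$ for some $z\in D$. Since $\|Az\|_2\le2$, it is within $6\zeta<\epsilon$ of $R$.

The set $C$ does not depend on $j$, and $\mathcal H(\epsilon)=O(d(k+d)\log(2d/\epsilon))$. Lemma 5.1 completes the proof. $\square$

## B Efficient Algorithms: Proof of Theorem 5.4

We use the following form of the LWE assumption [Reg09]. There are a modulus $20\le Q\le\mathrm{poly}(n)$ and a noise distribution on the integers in $[-Q/10,Q/10]$ with the following property. For a uniform secret $s\in\mathbb Z_Q^n$, polynomially many samples $(a,\langle a,s\rangle+e\bmod Q)$, with $a$ uniform and $e$ drawn from the noise distribution, are computationally indistinguishable from uniform.

Our encoding of decryption by quadratic thresholds follows Klivans and Sherstov [KS09].

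**Encrypted labels.** Draw independent uniform labels $Y_t\in\{1,2\}$. Form $(a_t,b_t)$ by adding $(Y_t-1)\lfloor Q/2\rfloor$, modulo $Q$, to the last entry of a fresh sample. Represent residues by $0,\dots,Q-1$. The real number $u_t=(b_t-\langle a_t,s\rangle)/Q$ is then within $1/8$ of a point $v_t$ of $V=\frac12\mathbb Z\cap[-nQ,1]$, and $v_t$ is an integer exactly when $Y_t=1$.

For $v\in V$, the quantity $\frac1{16}-(u_t-v)^2$ is at least $3/64$ if $v=v_t$, and is negative otherwise. It is a linear function, with polynomially bounded coefficients, of
$$\phi_t=\psi_t\otimes\psi_t,\qquad\psi_t=\frac{(a_t,b_t,1)}{(n+2)Q}.$$
Hence there are vectors $w_v$ of norm at most 1 and a number $\gamma=1/\mathrm{poly}(n)\le1$ such that
$$\langle w_v,\phi_t\rangle\ge\gamma\ \text{ if }v=v_t,\qquad\langle w_v,\phi_t\rangle<0\ \text{ otherwise}.$$

**Instances.** Apply Lemma 4.2 to $(Y_t)$ with the two directions $g_1=(1,0)$ and $g_2=(-1,0)$. In dimension $d=(n+2)^2+3$, set
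$$q_t=\tfrac12(\phi_t,z_t,1),\qquad x_a=\tfrac12\big(0,g_a,-\langle g_a,z_*\rangle\big)\quad(a=1,2).$$
Between these two centers, label $Y_t$ strictly wins on $q_t$. We consider $|V|+1$ choices for the third center.

For $v\in V$, let $o(v)\in\{1,2\}$ be the label that is wrong when $v_t=v$. Take $x_3=x_{o(v)}+\zeta(w_v,0,0)$ with $\zeta>0$ small. If $Y_t=o(v)$, then $v_t\ne v$ and label 3 loses to $Y_t$. If $Y_t\ne o(v)$, label 3 also loses, provided $\zeta$ is small enough. So the correct labels are still the $Y_t$. However, $R_{o(v)}$ now lies in the halfspace $\{q:\langle q,(w_v,0,0)\rangle\le0\}$. Guessing $o(v)$ when $v_t=v$ therefore costs at least $\gamma/2$.

The last choice is $x_3=(0,0,-1)$. The correct labels are again the $Y_t$. Label 3 trails by at least $1/2$ in inner product, so guessing it has distance loss at least $1/4$.

The learner's view is the same in all these instances, and every mistake costs at least $\gamma/4$ in one of them.

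**Reduction.** Let $T$ be any fixed polynomial in $n$. The learner's view consists of rational numbers with $\mathrm{poly}(n)$ bits, and it can be generated from the samples without knowing $s$. If the samples were uniform, $Y_t$ would be independent of $q_t$ and the past, so the learner would make at least $T/2$ mistakes in expectation. For large $n$ it must then make at least $T/3$ on the real samples. Otherwise, testing a random round for a mistake would distinguish the two cases.

So one of the instances has expected loss at least
$$\frac{\gamma T}{12(|V|+1)}=\frac{T}{\mathrm{poly}(n)},$$
where the polynomial does not depend on $T$. Taking $T$ to be a large enough power of $n$ contradicts any bound of the form $\mathrm{poly}(d)\,T^{1-\epsilon}$. $\square$
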